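# A central limit theorem for Latin hypercube sampling with dependence in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a Central Limit Theorem for Latin hypercube sampling with dependence (LHSD), with independent uniform offsets, in which the dimension $d$ may grow with the sample size $n$. The integrands are arbitrary Borel functions bounded by one, and may depend on $n$. The copula is required to have conditionally independent components, with uniform bounds on two derivatives of the conditional densities. This covers Gaussian and Student copulas whose correlation matrices have eigenvalues bounded away from zero, and Clayton copulas. The theorem holds for $d=o(\sqrt n/\log^2n)$, and in the Gaussian case for $d=o(\sqrt{n/\log n})$. For equicorrelated Gaussian copulas with correlation in $(0,1/3)$, the last condition is also necessary for the theorem to hold for all such integrands. In fixed dimension, the limit variance is at most of order $d$ times the Monte Carlo variance, and this order is attained.

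**Keywords:** Monte Carlo simulation, Latin hypercube sampling, copula, rank statistics, high dimension

## 1. Introduction

Suppose that $\mathbb Eg(U)$ is to be computed by simulation, where $U=(U^1,\dots,U^d)$ has uniform marginals and copula $C$. LHSD draws $n$ independent copies of $U$ and moves each coordinate to the stratum indicated by its rank. The construction goes back to [Iman and Conover (1982)] and [Stein (1987)]. For independent components it is the method of [McKay *et al.* (1979)], whose asymptotic normality was studied by [Owen (1992)] and [Loh (1996)].

For dependent components, [Packham and Schmidt (2010), Theorem 10] prove a Central Limit Theorem when $d=2$, $C$ has continuous partial derivatives, and $g$ is right-continuous and of bounded Hardy-Krause variation. [Aistleitner *et al.* (2012)] extend it to every fixed $d$. The hypotheses on rank statistics of this kind were relaxed by [Segers (2012)], [Berghaus *et al.* (2017)] and [Radulović *et al.* (2017)]. These results keep $d$ fixed and require variation or differentiability conditions on $g$. For the distribution function of a sum, with empirical marginals, [Mainik (2015)] obtains the rate $n^{-1/2}$ but no limit law. [Bücher and Pakzad (2024)] allow exponentially growing $d$, but their linearisation concerns margins of fixed dimension.

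LHSD is used for discontinuous payoffs that depend on many variables at once. We therefore ask how large $d$ may be if $g$ is merely bounded. For the copulas of Definition 1, Theorem 5 bounds the bias and gives a Central Limit Theorem with explicit variance, for $d$ up to $\sqrt n$ divided by a power of $\log n$. For Gaussian copulas with eigenvalues bounded away from zero the condition is
$$d\sqrt{\log n}/\sqrt n\to0,$$
and Theorem 13 shows that it cannot be weakened. To our knowledge, these are the first such results for dependent components and integrands involving a growing number of them.

Our condition on $C$ differs from that of [Packham and Schmidt (2010)], whose theorem also applies to copulas outside our class. We do not treat unbounded integrands, and we do not claim that the logarithmic factor for Student and Clayton copulas is optimal.

The proof conditions on a latent variable and splits $g$ into an additive part and an interaction part. The latter is approximated by a martingale over the samples. This step uses the second moment bound of [Bai and Hsing (2005)] for broken samples, see also [Jiao *et al.* (2025)], and a sequential entropy argument in the spirit of [Radhakrishnan (1997)]. The additive part is treated with the projection method of [Hájek (1968)] and the conditional independence of concomitants [Bhattacharya (1974)].

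Section 2 introduces the estimator and the class of copulas. Section 3 contains the Central Limit Theorem, and Section 4 shows that the Gaussian dimension condition is sharp. Section 5 compares the limit variance with that of Monte Carlo simulation. Section 6 treats general offsets and an application in finance.

## 2. Preliminaries

### 2.1. *Latin hypercube sampling with dependence*

Let $n\ge3$ and $[n]=\{1,\dots,n\}$. The *strata* are the intervals $I_r=((r-1)/n,r/n]$, and a *cell* is a product of $d$ strata. Let $U_1,\dots,U_n$ be independent copies of $U$, viewed as the rows of a matrix. Write $R_i^j$ for the rank of $U_i^j$ in column $j$, and $N_i^j=\lceil nU_i^j\rceil$. The LHSD estimator is
$$\hat g_n=\frac1n\sum_{i=1}^ng(V_i),\qquad V_i^j=\frac{R_i^j-1+\eta_i^j}{n}.$$
Except in Section 6, the offsets $\eta_i^j$ are independent $U(0,1)$ variables, independent of the sample.

### 2.2. *Copulas with conditionally independent components*

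Fix $K>0$ and $\alpha\in[0,1/2]$. Put
$$z(u)=\log\frac u{1-u},\qquad D=u(1-u)\,\partial_u=\partial_z,\qquad a(u)=(1+|z(u)|)^{-\alpha}.$$

**Definition 1.** *A copula belongs to $\mathcal C_d(K,\alpha)$ if $U$ can be realised together with a random element $W$ of a standard Borel space such that the following holds. Given $W$, the $U^j$ are independent, with jointly measurable densities $p_j(u|W)$ that are positive and twice continuously differentiable in $u$. For all $j$ and $u\in(0,1)$, $\mathbb Ep_j(u|W)=1$ and*
$$\mathbb E\frac{(Dp_j(u|W))^2}{p_j(u|W)}\le Ka(u)^2,\qquad \mathbb E|D^2p_j(u|W)|\le Ka(u).\tag{1}$$

The function $p_j(u|\cdot)$ is the density of the law of $W$ given $U^j=u$, relative to the law of $W$. Thus the first bound concerns the Fisher information of this family of laws.

**Proposition 2.** *Let $\Sigma$ be a correlation matrix whose eigenvalues are at least $\lambda\in(0,1)$. With $K$ depending only on $\lambda$, $\nu$ or $\vartheta$, and not on $d$:*

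*(i) the Gaussian copula with matrix $\Sigma$ belongs to $\mathcal C_d(K,1/2)$;*

*(ii) the Student copula with matrix $\Sigma$ and $\nu>0$ degrees of freedom belongs to $\mathcal C_d(K,0)$;*

*(iii) the Clayton copula with parameter $\vartheta>0$ belongs to $\mathcal C_d(K,0)$.*

**Proof.** (i) Write $X=W+\sqrt\lambda Z$ with independent $W\sim\mathrm N(0,\Sigma-\lambda I)$ and $Z\sim\mathrm N(0,I)$. Given $X^j=x=\Phi^{-1}(u)$, we have $W^j\sim\mathrm N((1-\lambda)x,\lambda(1-\lambda))$. Hence $\mathbb E[(\partial_xp_j)^2/p_j]$ and $\mathbb E|\partial_x^2p_j|$ are at most $2(1-\lambda)/\lambda$. By the Mills ratio bounds, both $Dx=u(1-u)/\Phi'(x)$ and $D^2x=(1-2u)Dx+x(Dx)^2$ are $O((1+|z|)^{-1/2})$. The chain rule gives (1).

(ii) Use $X/S$, with $X$ as above and $\nu S^2\sim\chi^2_\nu$ independent, and take $(W,S)$ as the latent variable. Given $X^j/S=x$, the variables $S^2(\nu+x^2)$ and $W^j-(1-\lambda)Sx$ are independent, with laws $\chi^2_{\nu+1}$ and $\mathrm N(0,\lambda(1-\lambda))$. Differentiating the resulting conditional density shows that $(1+|x|)^k\partial_x^k\log p_j$, $k=1,2$, have conditional second moments bounded in $x$. Both $Dx$ and $D^2x$ are $O(1+|x|)$, and $D^2p_j/p_j=D^2\log p_j+(D\log p_j)^2$.

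(iii) Take $W\sim\mathrm{Gamma}(1/\vartheta)$ and $p_j(u|w)=\vartheta wu^{-\vartheta-1}\exp(-w(u^{-\vartheta}-1))$. Given $U^j=u$, the variable $\Gamma=Wu^{-\vartheta}$ is $\mathrm{Gamma}(1+1/\vartheta)$. The bounds follow from $D\log p_j=(1-u)(\vartheta\Gamma-\vartheta-1)$ and $D\Gamma=-\vartheta(1-u)\Gamma$. □

### 2.3. *Estimates for a single column*

From now on $C\in\mathcal C_d(K,\alpha)$, the pairs $(W_i,U_i)$ are independent copies of $(W,U)$, and $\mathbf W=(W_1,\dots,W_n)$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $K$, $\alpha$ and any parameters shown as subscripts. Set
$$\ell=(\log n)^{1-\alpha},\qquad\chi=1+\int_0^{\log n}(1+s)^{-2\alpha}\,\mathrm ds,\qquad L_n=\ell+\chi^2.$$
Then $L_n$ has order $\log^2n$ for $\alpha=0$, and order $\sqrt{\log n}$ for $\alpha=1/2$.

When a single column is considered, we drop the index $j$ and write $U_{(r)}$ for its order statistics. Let $p_u=p(u|\cdot)$ and $\bar p_r=n\int_{I_r}p_u\,\mathrm du$. Norms of such functions are taken with respect to the law of $W$. Put
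$$u_r=\frac r{n+1},\qquad r^*=\min(r,n+1-r),\qquad a_r=a(u_r),$$
$$\Omega(u)=\int_0^{z(u)}(1+|s|)^{-\alpha}\,\mathrm ds,\qquad\delta(u,r)=|\Omega(u)-\Omega(u_r)|+\frac{a_r}{r^*}.$$
Comparison with an integral gives $\sum_ra_r/r^*\lesssim\ell$.

**Lemma 3.** *(a) If $|r-r'|\le1$, then $\|\sqrt{p_u}-\sqrt{\bar p_{r'}}\|_2+\|p_u-\bar p_{r'}\|_1\lesssim\delta(u,r)$. In particular, $\sum_r\|\bar p_{r+1}-\bar p_r\|_1\lesssim\ell$.*

*(b) The quantities $\mathbb E\delta(U_1,R_1)^2$, $\mathbb E\delta(U_1,N_1)^2$ and $\mathbb E\delta(U_1,N_1)$ are $O(\ell/n)$.*

*(c) The squared maximal correlation between $W$ and $U^j$ is at most some $\theta<1$ depending only on $K$.*

*(d) Let $\tilde p_u$ equal $\bar p_1$ on $I_1$, $\bar p_n$ on $I_n$, and $p_u$ elsewhere. Then $n^{-1}\sum_r\|\bar p_r\|_2^2\le\int\|\tilde p_u\|_2^2\,\mathrm du\lesssim\chi$.*

**Proof.** Let $\tilde U_r$ be uniform on $I_r$. The ratio $U_{(r)}/(1-U_{(r)})$ is a ratio of independent Gamma variables with shapes $r$ and $n+1-r$. From this, and by direct integration for $\tilde U_r$,
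$$\mathbb E|z(U_{(r)})-z(u_r)|^k\lesssim_k(r^*)^{-k/2},\qquad\mathbb E|z(\tilde U_r)-z(u_r)|^k\lesssim_k(r^*)^{-k}.\tag{2}$$
Between $u_r$ and $u$, the function $a$ is at most $a_r(1+|z(u)-z(u_r)|)$. Hence $\mathbb E\delta(U_{(r)},r)^2\lesssim a_r^2/r^*$ and $\mathbb E\delta(\tilde U_r,r)^2\lesssim(a_r/r^*)^2$. Averaging over $r$ proves (b).

By (1), $\|\sqrt{p_u}-\sqrt{p_v}\|_2\lesssim|\Omega(u)-\Omega(v)|$. Part (a) follows from convexity of the squared Hellinger distance, the bound $|\Omega(u_{r\pm1})-\Omega(u_r)|\lesssim a_r/r^*$, and the fact that the $L^1$ distance is at most twice the Hellinger distance.

For (c), let $F(W)$ be bounded and $f(u)=\mathbb E[Fp_u]$. Since $\mathbb EDp_u=0$, (1) gives $(Df(u))^2\le K\operatorname{Var}(F|U^j=u)$. The logistic law satisfies a Poincaré inequality with an absolute constant $c$. Therefore
$$\operatorname{Var}f(U^j)\le cK\big(\operatorname{Var}F-\operatorname{Var}f(U^j)\big).$$
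This is the argument familiar from Poincaré inequalities for mixtures.

For (d), use $|\mathbb E[FDp_t]|^2\le Ka(t)^2\mathbb E[F^2p_t]$ and $\int\mathbb E[F^2p_t]\,\mathrm dt=\|F\|_2^2$. For $v\in[1/4,3/4]$, the Cauchy-Schwarz inequality and duality give
$$\|p_u-p_v\|_2^2\le K\left|\int_v^u\frac{a(t)^2}{t^2(1-t)^2}\,\mathrm dt\right|\lesssim\frac{a(u)^2}{u(1-u)}.$$
Average over $v$, noting that $\int_{1/4}^{3/4}p_v\,\mathrm dv\le1$. This yields $\|p_u\|_2^2\lesssim a(u)^2/(u(1-u))$, whose integral over $[1/n,1-1/n]$ is $O(\chi)$. Each end stratum contributes at most one, because $\bar p_r\le n$. □

**Lemma 4.** *Let $X$ be a sum of independent centred variables, each bounded by $b$. Then $|\mathbb Ee^{\mathrm itX}-e^{-t^2\operatorname{Var}X/2}|\lesssim|t|b$.*

**Proof.** Assume $|t|b\le1$. A summand of variance $s^2$ has a characteristic function within $|t|^3bs^2/3$ of $e^{-t^2s^2/2}$, and both have modulus at most $e^{-t^2s^2/3}$. Telescoping bounds the difference by a constant times $|t|b\cdot t^2\operatorname{Var}X\,e^{-t^2\operatorname{Var}X/3}$. □

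## 3. Central Limit Theorem for LHSD in growing dimension

For a bounded Borel function $f$, define
$$M_j^f(u,v)=\mathbb E\big[f(U^1,\dots,U^{j-1},v,U^{j+1},\dots,U^d)\,\big|\,U^j=u\big],$$
using the version given by the densities of Definition 1. By (1), it is continuously differentiable in its first argument. Set
$$\psi_f(u)=f(u)-\sum_{j=1}^d\left(M_j^f(u^j,u^j)-\int_{1/2}^{u^j}\partial_1M_j^f(v,v)\,\mathrm dv\right).\tag{3}$$
For smooth $f$, the $j$-th bracket is a primitive of $\mathbb E[\partial_jf(U)|U^j=\cdot\,]$, so $\psi_f$ is the classical influence function of a rank statistic. Formula (3) involves no derivative of $f$.

Let $\bar g$ be obtained by averaging $g$ over each cell with respect to Lebesgue measure. Put $g^\sharp=\overline{g^2}-\bar g^{\,2}$ and
$$\sigma_n^2=\operatorname{Var}\psi_{\bar g}(U)+\mathbb Eg^\sharp(U).$$

**Theorem 5 (Central Limit Theorem for LHSD).** *Fix $K>0$ and $\alpha\in[0,1/2]$. Let $C\in\mathcal C_d(K,\alpha)$, and let $g:[0,1]^d\to[-1,1]$ be Borel-measurable.*

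*(i) For all $n\ge3$ and all $d$, $\;|\mathbb E\hat g_n-\mathbb Eg(U)|\lesssim dL_n/n$.*

*(ii) Let $d$, $C$ and $g$ depend on $n$, and suppose that*
$$dL_n/\sqrt n\to0.\tag{4}$$
*Then, uniformly for $t$ in bounded sets,*
$$\mathbb E\exp\big(\mathrm it\sqrt n\,(\hat g_n-\mathbb Eg(U))\big)-e^{-t^2\sigma_n^2/2}\to0.$$
*In particular, if $\liminf\sigma_n>0$, then*
$$\frac{\sqrt n\,(\hat g_n-\mathbb Eg(U))}{\sigma_n}\xrightarrow{\mathcal L}\mathrm N(0,1).$$

**Corollary 6.** *For fixed $C\in\mathcal C_d(K,\alpha)$ and fixed bounded Borel $g$,*
$$\sqrt n\,(\hat g_n-\mathbb Eg(U))\xrightarrow{\mathcal L}\mathrm N(0,\sigma^2_{\rm LHSD}),\qquad\sigma^2_{\rm LHSD}=\operatorname{Var}\psi_g(U).$$

**Proof.** The functions $\bar g$ and $\overline{g^2}$ converge boundedly in Lebesgue measure to $g$ and $g^2$. The copula has the density $\mathbb E\prod_lp_l$. Moreover, $\mathbb E[|\partial_up_j|\prod_{l\ne j}p_l]$ is integrable when $u^j$ stays away from $0$ and $1$. Thus $\mathbb Eg^\sharp(U)\to0$, and $\psi_{\bar g}(U)\to\psi_g(U)$ in probability. The latter convergence is dominated by a multiple of $1+\sum_j|z(U^j)|$, so $\sigma_n^2\to\sigma^2_{\rm LHSD}$. □

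The proof of Theorem 5 occupies the rest of this section. All limits involving $t$ are uniform on bounded sets, and constants may depend on the bound for $|t|$.

### 3.1. *Decomposition of the estimator*

Until Section 3.4, assume that $g$ is constant on cells, and identify it with a function on $[n]^d$.

For a product probability measure $\pi=\bigotimes_j\pi^j$ on $[n]^d$, let $G(\pi)=\int g\,\mathrm d\pi$. Let $G_j(\pi)(r)$ be the same integral with the $j$-th argument fixed at $r$. Define
$$g^\pi(x)=g(x)-G(\pi)-\sum_j\big(G_j(\pi)(x^j)-G(\pi)\big),\qquad\tau^2(\pi)=\int(g^\pi)^2\,\mathrm d\pi\le1.$$
Under $\pi$, the function $g^\pi$ is orthogonal to all functions of a single coordinate. The terms of the sum are independent, centred and bounded by $2$, and their total variance is at most one. Hence $\int(g^\pi)^4\,\mathrm d\pi\lesssim1$.

Let $\mu_i$ be the law of $N_i$ given $W_i$. It is a product measure with $\mu_i^j(r)=\bar p_{j,r}(W_i)/n$. Put $\gamma_j(W_i,r)=G_j(\mu_i)(r)-G(\mu_i)$ and $\tau^2=\mathbb E\tau^2(\mu_1)$. Then
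$$\sum_{i=1}^n\big(g(R_i)-\mathbb Eg(U)\big)=A+T_n,$$
where
$$A=\sum_i\big(G(\mu_i)-\mathbb Eg(U)\big)+\sum_jA_j,\qquad A_j=\sum_i\gamma_j(W_i,R_i^j),\qquad T_k=\sum_{i\le k}g^{\mu_i}(R_i).$$

### 3.2. *The interaction part*

**Proposition 7.** *We have $|\mathbb ET_n|\lesssim dL_n$. Under (4),*
$$\mathbb Ee^{\mathrm it(A+T_n)/\sqrt n}-e^{-t^2\tau^2/2}\,\mathbb Ee^{\mathrm itA/\sqrt n}\to0.$$

In this subsection only, we redraw each $U_i^j\in I_1\cup I_n$ uniformly from its stratum. The other entries keep their ranks, and on average $2d$ entries are redrawn. So $A$ and $A+T_n$ change by $O(d)$ in $L^1$, while $\mu_i$ and $\tau^2$ do not change. It suffices to prove the proposition for the modified sample, for which we keep the notation. Its conditional densities are the $\tilde p$ of Lemma 3(d). Redrawing does not increase the maximal correlation, so Lemma 3(c) remains valid.

Let $\mathcal F_i$ be generated by $\mathbf W$, the order statistics of all columns, and $R_1,\dots,R_i$. Given $\mathbf W$, the columns are independent. Consequently, the law $P_i$ of $R_i$ given $\mathcal F_{i-1}$ is a product measure, and its factors $P_i^1,\dots,P_i^d$ are independent given $\mathbf W$.

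For finite measures on $[n]$, write $h^2(P,Q)=\sum_r(\sqrt{P(r)}-\sqrt{Q(r)})^2$ and $\langle P,f\rangle=\sum_rP(r)f(r)$. Set $s_i=\sum_js_i^j$, where
$$s_i^j=\sup_{|f|\le1}\mathbb E\big[\langle P_i^j-\mu_i^j,f\rangle^2\,\big|\,\mathbf W\big]+h^2\big(\mathbb E[P_i^j|\mathbf W],\mu_i^j\big).$$

**Lemma 8.** *For $0<\varepsilon<1$, $\;\sum_{i\le(1-\varepsilon)n}\mathbb Es_i\lesssim_\varepsilon dL_n$.*

**Proof.** Fix a column and drop its index. Constants may depend on $\varepsilon$. Put $m=n-i+1\ge\varepsilon n$, and let $\xi_r$ be the indicator of $r\in\{R_i,\dots,R_n\}$.

*Step 1: the likelihood of unordered samples.* Let $\mathcal L_0=1$ and
$$\mathcal L_m=\frac1{m!}\sum_{\varpi}\prod_{l=1}^m\tilde p(u_{\varpi(l)}'|w_l),$$
where $\varpi$ runs over the permutations of $[m]$, and $u_l'$, $w_l$ are the arguments of $\mathcal L_m$. Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of the operator with kernel $\tilde p$. By Lemma 3, $\lambda_1^2\le\theta$ and $\sum_k\lambda_k^2\lesssim\chi$.

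The function $\mathcal L_m$ is the kernel of the $m$-th symmetric tensor power of this operator. If $\mathbb E_0$ treats all its arguments as independent, then, as in [Bai and Hsing (2005)],
$$\mathbb E_0\mathcal L_m^2=\sum_{k_1\le\dots\le k_m}\prod_l\lambda_{k_l}^2\le\prod_{k\ge1}(1-\lambda_k^2)^{-1}\le e^{O(\chi)}.\tag{5}$$
In particular, $J_m=\mathbb E_0[\mathcal L_m\log\mathcal L_m]$ satisfies $0\le J_m\lesssim\chi$.

*Step 2: comparison with weighted sampling without replacement.* Define
$$Q_i(r)=\frac{\xi_r}m\tilde p(U_{(r)}|W_i),\qquad Q_i'(r)=\frac{\xi_r}m\bar p_r(W_i)=\frac nm\xi_r\mu_i(r).$$
By Bayes' formula, $P_i(R_i)/Q_i(R_i)=\mathcal L_{m-1}/\mathcal L_m$. Here the numerator is evaluated on rows $i+1,\dots,n$ and the denominator on rows $i,\dots,n$. Also $\mathbb E\sum_rQ_i(r)\le1+O(\chi/m)$, since $\mathbb E\tilde p(U_l|W_i)$ equals one for $l\neq i$ and is $O(\chi)$ for $l=i$.

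The inequality $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$ now gives
$$\mathbb Eh^2(P_i,Q_i)\le J_{m-1}-J_m+O(\chi/m).$$
The first two terms telescope when summed over $i$.

Next,
$$h^2(Q_i,Q_i')=\frac1m\sum_{l\ge i}\Big(\sqrt{\tilde p(U_l|W_i)}-\sqrt{\bar p_{R_l}(W_i)}\Big)^2.$$
For $l\ne i$, let $R'$ be the rank of $U_l$ after deleting row $i$. Then $R_l\in\{R',R'+1\}$, and $(U_l,R')$ is independent of $W_i$. Bound the term by the sum over these two values, and integrate over $W_i$ first. Lemma 3(a), (b) gives an expectation $O(\ell/n)$; the event that $U_l$ was redrawn contributes $O(1/n)$.

For $l=i$, condition on the column, so that $W_i$ has density $\tilde p_{U_i}$. The expectation of the term is then at most
$$\mathbb E\|\tilde p_{U_i}\|_2^2+\mathbb E\big[\|\bar p_{R_i}\|_2\|\tilde p_{U_i}\|_2\big]\lesssim\chi.$$
Altogether,
$$\sum_{i\le(1-\varepsilon)n}\mathbb Eh^2(P_i,Q_i')\lesssim\ell+\chi.\tag{6}$$

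*Step 3: the unused ranks.* If the column consists of independent uniforms, then $\xi$ indicates a uniformly chosen $m$-subset. Its components are negatively associated [Joag-Dev and Proschan (1983)]. By Hoeffding's lemma, applied to the positive and negative parts of $x\in\mathbb R^n$, the variable $X=\sum_rx_r(\xi_r-m/n)$ then satisfies $\mathbb E\exp(cX^2/|x|^2)\le2$ for an absolute $c>0$.

The vector $\xi$ is unchanged by permutations within the first $i-1$ entries or within the last $m$ entries. Its law given $\mathbf W$ therefore has relative entropy at most $\Lambda-1$ with respect to the uniform law, where
$$\Lambda=1+\log\int\mathcal L_{i-1}^2\,\mathrm du'+\log\int\mathcal L_m^2\,\mathrm du'.$$
The two integrals use $W_1,\dots,W_{i-1}$ and $W_i,\dots,W_n$, respectively. By (5) and Markov's inequality, $\mathbb E\Lambda^2\lesssim\chi^2$. The entropy inequality $\int F\,\mathrm d\nu\le\mathrm{KL}(\nu\|\pi)+\log\int e^F\mathrm d\pi$ gives
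$$\mathbb E\Big[\Big(\sum_rx_r(\xi_r-m/n)\Big)^2\,\Big|\,\mathbf W\Big]\lesssim\Lambda|x|^2\qquad\text{for all }x\in\mathbb R^n.\tag{7}$$

*Step 4: conclusion.* Put $\kappa_i=n\sum_r\mu_i(r)^2$, so that $\kappa_i\le n$ and $\mathbb E\kappa_i\lesssim\chi$. If $P$ is a probability measure, then $\sum_r|P(r)-Q(r)|\le2h(P,Q)+h^2(P,Q)$. Since $|\langle P_i-\mu_i,f\rangle|\le2$, it follows that
$$\langle P_i-\mu_i,f\rangle^2\lesssim h^2(P_i,Q_i')+\langle Q_i'-\mu_i,f\rangle^2.$$
By (7), the last term has conditional expectation $O(\Lambda\kappa_i/n)$, uniformly in $|f|\le1$.

The variable $\Lambda$ is symmetric in $W_i,\dots,W_n$. So in $\mathbb E\Lambda\kappa_i$ we may replace $\kappa_i$ by $\bar\kappa=m^{-1}\sum_{l\ge i}\kappa_l$. As $\mathbb E\bar\kappa^2\le(\mathbb E\kappa_1)^2+n\mathbb E\kappa_1/m\lesssim\chi^2$, we obtain $\mathbb E\Lambda\kappa_i\lesssim\chi^2$.

Finally, let $y_r=(n/m)\mathbb E[\xi_r|\mathbf W]-1$. Then $|y_r|\lesssim1$, and (7) with $x=y$ gives $|y|^2\lesssim\Lambda$. By convexity,
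$$h^2(\mathbb E[P_i|\mathbf W],\mu_i)\le2\,\mathbb E[h^2(P_i,Q_i')|\mathbf W]+2\sum_r\mu_i(r)y_r^2.$$
The vector $y$ is also symmetric in $W_i,\dots,W_n$. In the expectation of the last sum we may thus replace $\mu_i$ by $\bar\mu=m^{-1}\sum_{l\ge i}\mu_l$. Now
$$\bar\mu(r)y_r^2\lesssim y_r^2/n+n(\bar\mu(r)-1/n)^2,$$
so this expectation is $O(\mathbb E\Lambda/n+\mathbb E\kappa_1/m)=O(\chi/n)$. Sum over $i$, use (6), and sum over the columns. □

**Proof of Proposition 7.** The variables $\zeta_i=g^{P_i}(R_i)$ are martingale differences with conditional variances $\tau^2(P_i)$. With $\Delta_{ij}=G_j(P_i)-G_j(\mu_i)$, the definitions give
$$g^{\mu_i}(R_i)-\zeta_i=\Big[G(P_i)-G(\mu_i)-\sum_j\langle P_i^j-\mu_i^j,G_j(\mu_i)\rangle\Big]+\sum_j\big(\Delta_{ij}(R_i^j)-\langle P_i^j,\Delta_{ij}\rangle\big).$$
Apply Lemma 16 of the Appendix conditionally on $\mathbf W$. The square bracket has $L^1$ norm $O(\mathbb Es_i)$. The last sum is a martingale difference with second moment $O(d\,\mathbb Es_i)$. By Lemma 8, for every $k\le(1-\varepsilon)n$,
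$$\mathbb E\Big|T_k-\sum_{i\le k}\zeta_i\Big|\lesssim_\varepsilon dL_n,\qquad\frac1n\sum_{i\le k}\mathbb E|\tau^2(P_i)-\tau^2(\mu_i)|\lesssim_\varepsilon d\sqrt{L_n/n}.\tag{8}$$
Since $\mathbb ET_n=(n/k)\mathbb ET_k$, the choice $k=\lfloor n/2\rfloor$ proves the first assertion.

Now assume (4), fix $\varepsilon<1/4$, and let $k=\lfloor(1-\varepsilon)n\rfloor$. Put
$$Y_i=\mathbb E[e^{\mathrm itA/\sqrt n}|\mathcal F_i],\qquad Y_i^j=\mathbb E[e^{\mathrm itA_j/\sqrt n}|\mathcal F_i].$$
Up to a $\mathbf W$-measurable factor of modulus one, $Y_i=\prod_jY_i^j$. Given $\mathcal F_{i-1}$, each $Y_i^j$ is a function of $R_i^j$ alone.

Let $v_i=\sum_j\operatorname{Var}(Y_i^j|\mathcal F_{i-1})$. Each $Y^j$ is a martingale bounded by one, so $\sum_i\mathbb Ev_i\le d$. Expand the product around its conditional mean. This shows that $\operatorname{Var}(Y_i|\mathcal F_{i-1})\le v_i$, and that the terms involving at least two columns have conditional $L^2$ norm at most $v_i$. Only these terms correlate with $\zeta_i$. Using the fourth moment bound for $\zeta_i$, we get
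$$\big|\mathbb E[(Y_i-Y_{i-1})(e^{\mathrm it\zeta_i/\sqrt n}-1)|\mathcal F_{i-1}]\big|\lesssim\frac{v_i}{\sqrt n}+\frac{\sqrt{v_i}}n.$$
Moreover, $\mathbb E[e^{\mathrm it\zeta_i/\sqrt n}|\mathcal F_{i-1}]=e^{-t^2\tau^2(P_i)/2n}+O(n^{-3/2})$.

Define
$$Z_i=\exp\sum_{l\le i}\left(\frac{\mathrm it\zeta_l}{\sqrt n}+\frac{t^2\tau^2(P_l)}{2n}\right),$$
so that $|Z_i|\le e^{t^2/2}$. Summing the increments of $\mathbb E[Y_iZ_i]$ gives
$$\big|\mathbb E[e^{\mathrm itA/\sqrt n}Z_k]-\mathbb Ee^{\mathrm itA/\sqrt n}\big|\lesssim\frac d{\sqrt n}\to0.$$
By (8) and the law of large numbers for the $\tau^2(\mu_i)$, we have $Z_k-e^{\mathrm itT_k/\sqrt n+t^2\tau^2k/2n}\to0$ in $L^1$.

For the remaining rows, exchangeability and (8) give
$$\mathbb E|T_n-T_k|=\mathbb E|T_{n-k}|\le\sqrt{n-k}+o(\sqrt n).$$
Let $n\to\infty$, and then $\varepsilon\to0$. □

### 3.3. *The additive part*

**Proposition 9.** *We have $|\mathbb EA|\lesssim d\ell$. Under (4),*
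$$\mathbb Ee^{\mathrm itA/\sqrt n}-\exp\big(-t^2(\operatorname{Var}\psi_g(U)-\tau^2)/2\big)\to0.$$

We return to the unmodified sample. In the next three lemmas the column is fixed and its index is dropped. Define
$$M(u,r)=\mathbb E[\gamma(W,r)p_u(W)],\qquad H(u)=\int_{1/2}^u\partial_1M(v,\lceil nv\rceil)\,\mathrm dv,\qquad\beta^2=\mathbb E\gamma(W_1,N_1)^2.$$
Then $|M|\le2$, $|DM|+|D^2M|\lesssim a$, and $\sum_j\beta_j^2\le1$. We have $A_j=\sum_iM(U_i,R_i)+B$, and we shall compare $B$ with $B^\circ$, where
$$B=\sum_i\big(\gamma(W_i,R_i)-M(U_i,R_i)\big),\qquad B^\circ=\sum_i\big(\gamma(W_i,N_i)-M(U_i,N_i)\big).$$
Given the column, the $W_i$ are independent with densities $p_{U_i}$. So the summands of each of these sums are conditionally independent and centred.

Put $\bar M_r=\mathbb E[\gamma(W,r)\bar p_r(W)]$. Then $\sum_r\bar M_r=0$ and $|M(u,r)-\bar M_r|\lesssim\delta(u,r)$.

**Lemma 10.** *We have $|H|\lesssim\ell$ and*
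$$\mathbb E\Big|\sum_iM(U_i,R_i)-\sum_i\big(H(U_i)-\mathbb EH(U_i)\big)\Big|\lesssim\ell.$$

**Proof.** The first claim holds because $|H(u)-H(v)|\lesssim|\Omega(u)-\Omega(v)|$, while $H$ oscillates by at most $4$ on each end stratum.

Expand $M(U_{(r)},r)$ to first order in $z$ around $z(u_r)$. By (2), the remainder has $L^1$ norm $O(a_r/r^*)$. With $\phi(x)=x-1-\log x\ge0$,
$$z(u)-z(u_r)-\frac{u-u_r}{u_r(1-u_r)}=\phi\Big(\frac{1-u}{1-u_r}\Big)-\phi\Big(\frac u{u_r}\Big).$$
Here $\mathbb E\phi(U_{(r)}/u_r)=\sum_{s=r}^n1/s-\log((n+1)/r)\le1/r$, and the other term is symmetric. Also $\sum_rM(u_r,r)=O(\ell)$. Hence, with $c_r=\partial_1M(u_r,r)$,
$$\mathbb E\Big|\sum_rM(U_{(r)},r)-\Theta\Big|\lesssim\ell,\qquad\Theta=\sum_rc_r(U_{(r)}-u_r).$$

Let $\bar c_s=\sum_{r\le s}c_r$ for $0\le s\le n$. Given $U_1$, let $X$ be binomial with parameters $n$ and $U_1$. Unconditionally, $X$ is uniform on $\{0,\dots,n\}$. Writing $\Theta$ in terms of uniform spacings gives $\operatorname{Var}\Theta=\operatorname{Var}(\bar c_X)/(n+2)$.

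The derivative of $\mathbb E[\Theta|U_1=u]$ is $\mathbb E[c_{R_1}|U_1=u]$, and so is the derivative of $\mathbb E[\bar c_X|U_1=u]/n$. Thus the Hájek projection $\hat\Theta=\sum_i\mathbb E[\Theta|U_i]$ has summands $\mathbb E[\bar c_X|U_1=\cdot\,]/n$, up to centring, and
$$\mathbb E(\Theta-\hat\Theta)^2=\frac{\operatorname{Var}\bar c_X}{n+2}-\frac{\operatorname{Var}\mathbb E[\bar c_X|U_1]}n\le\frac{\mathbb E\operatorname{Var}(\bar c_X|U_1)}n.\tag{9}$$

We have $|c_r|\lesssim n/r^*$. For $2\le r\le n-1$, the bounds on $DM$ and $D^2M$ give
$$H(r/n)-H((r-1)/n)=c_r/n+O((r^*)^{-2}).$$
Sum this from the middle index outwards. For a constant $c_0$ and all $r\in[n]$, we obtain $\bar c_r/n=H(u_r)+c_0+O(1/r^*)$.

Realise $X$ as $R_1-1$ plus a Bernoulli$(U_1)$ variable. Lemma 3(b) and $\mathbb E(R_1^*)^{-2}\lesssim1/n$ then yield
$$\mathbb E\big(\bar c_X/n-H(U_1)-c_0\big)^2\lesssim\ell/n.$$
It follows that (9) is $O(\ell)$. By Jensen's inequality, $\hat\Theta-\sum_i(H(U_i)-\mathbb EH(U_i))$ also has second moment $O(\ell)$. □

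**Lemma 11.** $\mathbb E\big(\mathbb E[B-B^\circ|\mathbf W]\big)^2\lesssim L_n$.

**Proof.** Fix $i$. Put $\varrho(u)=1+\#\{l\ne i:U_l<u\}$ and $\varrho^\circ(u)=\lceil nu\rceil$, and let
$$\Xi_i=\int_0^1\Big[\gamma(W_i,\varrho(u))-M(u,\varrho(u))-\gamma(W_i,\varrho^\circ(u))+M(u,\varrho^\circ(u))\Big]p_u(W_i)\,\mathrm du.$$
Then $\mathbb E[B-B^\circ|\mathbf W]=\sum_i\mathbb E[\Xi_i|\mathbf W]$. The variable $\Xi_i$ is a function of the independent variables $W_i$ and $U_l$, $l\ne i$. Integrating it over $W_i$ gives zero.

Consequently, $\mathbb E[\Xi_i|\mathbf W]$ has only Hoeffding components indexed by sets containing $i$. By Lemma 3(c), conditioning on $\mathbf W$ multiplies the squared norm of a component with $k$ further indices by at most $\theta^k$. A set of size $k+1$ receives contributions from $k+1$ values of $i$. Therefore
$$\mathbb E\Big(\sum_i\mathbb E[\Xi_i|\mathbf W]\Big)^2\le n\sup_{k\ge0}\big[(k+1)\theta^k\big]\,\mathbb E\Xi_1^2\lesssim n\,\mathbb E\Xi_1^2.$$

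In $\Xi_i$, replace $(\gamma(W_i,r)-M(u,r))p_u(W_i)$ by $(\gamma(W_i,r)-\bar M_r)\bar p_r(W_i)$, for both $r=\varrho(u)$ and $r=\varrho^\circ(u)$. The result is
$$\sum_r\big(\gamma(W_i,r)-\bar M_r\big)\bar p_r(W_i)(\omega_r-1/n),$$
where $\omega_1,\dots,\omega_n$ are the spacings of $(U_l)_{l\ne i}$. Their covariance matrix is at most $n^{-2}I$. By Lemma 3(d), this sum has second moment $O(\chi/n)$.

The error caused by the replacement for $\varrho$ is at most a constant times
$$h+h^2+\int\delta(u,\varrho(u))p_u(W_i)\,\mathrm du,\qquad h^2=\int\Big(\sqrt{p_u(W_i)}-\sqrt{\bar p_{\varrho(u)}(W_i)}\Big)^2\mathrm du.$$
Since $|\Xi_i|\le8$, we may truncate the error at $8$, which allows us to omit the term $h^2$. By Lemma 3(a) and Jensen's inequality, the other two terms have second moments of order at most
$$\mathbb E\int\delta(u,\varrho(u))^2\,\mathrm du=\mathbb E\delta(U_1,R_1)^2\lesssim\ell/n.$$
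The same holds for $\varrho^\circ$, with $N_1$ in place of $R_1$. □

To compare the fluctuations of $B$ and $B^\circ$, fix an integer $q\ge2$ and put $b=q\lceil\sqrt n\rceil$. In each column, divide the first $b\lfloor n/b\rfloor$ ranks into *blocks* of $b$ consecutive ranks. Split each block uniformly at random into *groups* of size $q$, independently of everything else. Each remaining rank forms a group by itself.

Let $\mathcal O_j$ be generated by the groups and the order statistics of column $j$. Let $\mathcal G$ be generated by $\mathbf W$, all $\mathcal O_j$, and the sets $\{i:R_i^j\in S\}$ for all columns $j$ and their groups $S$. Given $\mathcal G$, the assignments of ranks to rows are independent across groups and columns.

**Lemma 12.** *For each column,*
$$e:=\mathbb E\big(\mathbb E[B-B^\circ|\mathcal G]\big)^2\lesssim\frac{n\beta^2}q+O_q(\ell\sqrt n),$$
$$\mathbb E\big|\operatorname{Var}(B|\mathcal G)-\operatorname{Var}(B^\circ|\mathcal G)\big|\lesssim\frac{n\beta^2}{\sqrt q}+O_q(\ell\sqrt n).$$

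**Proof.** Let $W_{[r]}$ be the latent variable of the row with rank $r$, and put $N_{(r)}=\lceil nU_{(r)}\rceil$. Given $\mathcal O$, the $W_{[r]}$ are independent with densities $p_{U_{(r)}}$.

For the contribution of a group $S$, conditioning on $\mathcal G$ is the same as conditioning on $\mathcal O$ and the unordered family $\{W_{[r]}\}_{r\in S}$. The conditional means of different groups are therefore independent given $\mathcal O$, and so are their conditional variances. In particular,
$$e=\mathbb E\sum_S\operatorname{Var}\big(\mathbb E[X_S|\mathcal G]\,\big|\,\mathcal O\big),\qquad X_S=\sum_{r\in S}f_r(W_{[r]}),\qquad f_r=\gamma(\cdot,r)-\gamma(\cdot,N_{(r)}).$$
The groups of size one contribute $O(b)$.

For bounded $X$, the variance of a conditional expectation is Lipschitz in the underlying law with respect to total variation. Indeed, $\mathbb E(\mathbb E[X|\mathcal S])^2$ is the supremum of $\mathbb E(2XY-Y^2)$ over $\mathcal S$-measurable $Y$ with $|Y|\le\sup|X|$.

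We use this to replace each $p_{U_{(r)}}$ by $p^\star_r=\bar p_{r_0}$, where $r_0$ is the first rank of the block containing $r$. By Lemma 3(a), (b),
$$\mathbb E\sum_r\big(\|p_r^\star-p_{U_{(r)}}\|_1+\|p_r^\star-\bar p_r\|_1+\|p_r^\star-\bar p_{N_{(r)}}\|_1\big)\lesssim b\ell,\tag{10}$$
where the sum is over the ranks in blocks. After the replacement, the $W_{[r]}$ in a group are i.i.d. The variance belonging to $S$ is then at most $q^{-1}\|\sum_{r\in S}f_r\sqrt{p_r^\star}\|_2^2$.

Put $x_r=\gamma(\cdot,r)\sqrt{\bar p_r}$ and $y_r=x_r-x_{N_{(r)}}$, so that $\sum_r\|x_r\|_2^2=n\beta^2$. By (10) and $(\sqrt s-\sqrt t)^2\le|s-t|$,
$$e\lesssim\frac1q\,\mathbb E\sum_{|S|=q}\Big\|\sum_{r\in S}y_r\Big\|_2^2+O_q(\ell\sqrt n).$$
Each group is a sample without replacement from its block. Averaging over the splittings gives
$$e\lesssim\frac1b\,\mathbb E\sum_{\text{blocks }F}\Big\|\sum_{r\in F}y_r\Big\|_2^2+\frac1q\,\mathbb E\sum_r\|y_r\|_2^2+O_q(\ell\sqrt n).\tag{11}$$
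The second term is at most $4n\beta^2/q$. For the first, write
$$\sum_{r\in F}y_r=\Big(\sum_{r\in F}x_r-\sum_i\mathbf 1_{\{N_i\in F\}}x_{N_i}\Big)+\sum_i\big(\mathbf 1_{\{N_i\in F\}}-\mathbf 1_{\{R_i\in F\}}\big)x_{N_i}.$$
The first bracket is a centred i.i.d. sum, with second moment at most $\sum_{r\in F}\|x_r\|_2^2$.

Let $Z=\max_r|\#\{i:N_i\le r\}-r|$. The sets $\{i:N_i\le r\}$ and $\{i:R_i\le r\}$ are nested. So the last sum has at most $2Z$ nonzero terms, and each row appears for at most two blocks. Its squared norms, summed over $F$, are thus at most $4Z\sum_i\|x_{N_i}\|_2^2$. The Dvoretzky-Kiefer-Wolfowitz inequality gives $\mathbb E[Z|U_i]\lesssim\sqrt n$. Hence the first term of (11) is $O(n^{3/2}\beta^2/b)=O(n\beta^2/q)$, which proves the first assertion.

Given $\mathcal O$, both $\operatorname{Var}(B|\mathcal G)$ and $\operatorname{Var}(B^\circ|\mathcal G)$ are sums of independent terms of size $O(q^2)$. They lie within $O_q(\sqrt n)$ in $L^1$ of their conditional means. The difference of these means is
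$$\mathbb E[B^2-(B^\circ)^2|\mathcal O]-\mathbb E\big[(\mathbb E[B|\mathcal G])^2-(\mathbb E[B^\circ|\mathcal G])^2\,\big|\,\mathcal O\big].\tag{12}$$

Let $\varsigma_r$ be the variance of $\gamma(\cdot,r)$ under the density $\bar p_r$. By Lemma 3, up to $L^1$ errors $O(\sqrt{n\ell})$, we have $\mathbb E[B^2|\mathcal O]=\sum_r\varsigma_r$ and $\mathbb E[(B^\circ)^2|\mathcal O]=\sum_i\varsigma_{N_i}$. These two sums differ by $O(\sqrt n)$ in $L^1$, and $\sum_r\varsigma_r\le n\beta^2$.

So the first term of (12) has $L^1$ norm $O(\sqrt{n\ell})$. By the Cauchy-Schwarz inequality, the second has $L^1$ norm at most a constant times
$$\sqrt e\,\big(n\beta^2+\sqrt{n\ell}\big)^{1/2}\le\sqrt q\,e+\big(n\beta^2+\sqrt{n\ell}\big)/\sqrt q.$$
The second assertion follows from the first. □

**Proof of Proposition 9.** Since $\mathbb EB_j=0$, Lemma 10 gives $|\mathbb EA|\lesssim d\ell$. It also shows that $A$ is within $O(d\ell)$ in $L^1$ of $A_0+\sum_jB_j$, where
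$$A_0=\sum_i\Big(G(\mu_i)-\mathbb Eg(U)+\sum_j\big(H_j(U_i^j)-\mathbb EH_j(U_i^j)\big)\Big)$$
is $\mathcal G$-measurable.

Assume (4). Given $\mathcal G$, both $\sum_jB_j$ and $\sum_jB_j^\circ$ are sums of independent terms of size $O(q)$. By Lemma 4, their conditional characteristic functions at $t/\sqrt n$ are Gaussian up to $O(q/\sqrt n)$. By Lemma 12, their conditional variances differ in $L^1$ by $O(n/\sqrt q)+o(n)$.

The variables $\mathbb E[B_j-B_j^\circ|\mathcal G]$, $j\le d$, are independent given $\mathbf W$. Lemmas 11 and 12 therefore give
$$\mathbb E\Big(\sum_j\mathbb E[B_j-B_j^\circ|\mathcal G]\Big)^2\le\sum_je_j+O(d^2L_n)\lesssim\frac nq+o(n).$$
Letting $n\to\infty$ and then $q\to\infty$, we conclude that
$$\mathbb Ee^{\mathrm itA/\sqrt n}-\mathbb E\exp\Big(\mathrm it\big(A_0+\textstyle\sum_jB_j^\circ\big)/\sqrt n\Big)\to0.$$

Now $A_0+\sum_jB_j^\circ$ is a sum of $n$ i.i.d. centred variables bounded by $O(d\ell)=o(\sqrt n)$. We identify their variance. In (3), $M_j^g(u,v)=M_j(u,\lceil nv\rceil)+\mathbb E[G(\mu_1)|U_1^j=u]$, and the last term contributes only a constant to $\psi_g$. So adding $g^{\mu_i}(N_i)$ to the $i$-th summand gives $\psi_g(U_i)$ up to a constant.

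The added variable has variance $\tau^2$ and is orthogonal to every function of $(W_i,U_i^j)$, for each $j$. Each summand thus has variance $\operatorname{Var}\psi_g(U)-\tau^2$, and Lemma 4 completes the proof. □

### 3.4. *General integrands*

**Proof of Theorem 5.** For functions that are constant on cells, the theorem follows from Propositions 7 and 9.

For general $g$, note that $\mathbb E\bar g(U)$ is obtained from $\mathbb Eg(U)=\mathbb E\int g\prod_jp_j\,\mathrm du$ by replacing each $p_j$ by its stratum averages. Lemma 3 gives
$$|\mathbb Eg(U)-\mathbb E\bar g(U)|\lesssim d\ell/n.$$
Given the ranks, the $g(V_i)$ are independent, with means $\bar g(R_i)$ and variances $g^\sharp(R_i)$. This proves (i). By Lemma 4, the characteristic function in (ii) equals
$$\mathbb E\exp\Big(\frac{\mathrm it}{\sqrt n}\sum_i\big(\bar g(R_i)-\mathbb E\bar g(U)\big)-\frac{t^2}{2n}\sum_ig^\sharp(R_i)\Big)+o(1).$$

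Apply the case already proved to $g^\sharp$, at the point $t/\sqrt n$. By Lemma 10, $\operatorname{Var}\psi_{g^\sharp}(U)\lesssim d^2\ell^2=o(n)$. Hence $n^{-1}\sum_ig^\sharp(R_i)-\mathbb Eg^\sharp(U)\to0$ in probability. Applying the same case to $\bar g$ proves the convergence in (ii). The last assertion follows by evaluating at $t/\sigma_n$. □

## 4. Sharpness of the dimension condition

By Proposition 2, the Gaussian copulas with all correlations equal to a fixed $\rho\in(0,1)$ lie in $\mathcal C_d(K,1/2)$, with one $K$ for all $d$. The next result shows that neither part of Theorem 5 can be improved for this family when $\rho<1/3$ and $d\le\sqrt n$, and that the Central Limit Theorem also fails for larger $d$.

**Theorem 13.** *Let $C$ be the equicorrelated Gaussian copula with $0<\rho<1/3$.*

*(i) For all large $n$ and all $d\ge2$, there is a Borel function $|g|\le1$ with*
$$\mathbb Eg(U)-\mathbb E\hat g_n\ge c_\rho\min(d,\sqrt n)\frac{\sqrt{\log n}}n,$$
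*where $c_\rho>0$ depends only on $\rho$.*

*(ii) If $d\sqrt{\log n/n}$ does not tend to zero, there are $b>0$ and Borel functions $|g|\le1$, depending on $n$, such that along a subsequence $\sigma_n\to1/2$ and*
$$\frac{\sqrt n\,(\hat g_n-\mathbb Eg(U))}{\sigma_n}\xrightarrow{\mathcal L}\mathrm N(-b,1).$$

**Proof.** Constants may depend on $\rho$. Since $(1-\rho)/(1+\rho)>1/2$, we can choose $\varepsilon\in(0,1/4)$ with
$$\frac{(\sqrt{1-\varepsilon}-\rho)^2}{1-\rho^2}>\frac12.\tag{13}$$
Put $d'=\min(d,\lfloor\sqrt n\rfloor)$, $k=\lfloor n^\varepsilon\rfloor$ and $x_r=\Phi^{-1}(r/n)$. Let $\varphi$ equal $-1$ on the left half and $+1$ on the right half of every stratum. For $j\le d'$, let $j'$ be its cyclic successor in $[d']$. Define
$$f(u)=\sum_{j\le d'}\sum_{r=2}^k\varphi(u^j)\,\mathbf 1_{\{u^j\in I_r\}}\,\mathbf 1_{\{\Phi^{-1}(u^{j'})>\rho x_r\}}\prod_{l\le d',\,l\ne j}\mathbf 1_{\{u^l>k/n\}}.$$
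The terms have disjoint supports, so $|f|\le1$. Integration over $u^j$ shows that $\bar f=0$, whence $\mathbb E\hat f_n=0$.

Let $X^l=\Phi^{-1}(U^l)$, and fix $j$ and $r$. For $l\ne j$, write $X^l=\rho X^j+Y^l$. The $Y^l$ are independent of $X^j$ and positively correlated, with variance $1-\rho^2$. For large $n$ we have $\rho x_r>x_k$. Given $X^j=x$, the indicators involving the other coordinates then have expectation
$$F(x)=\mathbf P\big(Y^{j'}>\rho(x_r-x),\ Y^l>x_k-\rho x\text{ for all }l\in[d']\setminus\{j,j'\}\big).$$
For $x_{r-1}<x<x'\le x_r$, the difference $F(x')-F(x)$ is at least
$$\mathbf P\big(\rho(x_r-x')<Y^{j'}\le\rho(x_r-x),\ Y^l>x_k-\rho x\text{ for all }l\in[d']\setminus\{j,j'\}\big).$$

Given a nonnegative value of $Y^{j'}$, each other $Y^l$ is normal with nonnegative mean and variance at most $1-\rho^2$. Moreover,
$$x_k-\rho x\le-\big(\sqrt{1-\varepsilon}-\rho-o(1)\big)\sqrt{2\log n}.$$
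By (13) and a union bound, the constraints on these $Y^l$ hold with conditional probability $1-o(1)$, uniformly. Since $x_r-x_{r-1}\le1$ for large $n$, we obtain $F(x')-F(x)\gtrsim x'-x$.

For $u$ in the left half of $I_r$, the Mills ratio bound gives $\Phi^{-1}(u+1/(2n))-\Phi^{-1}(u)\gtrsim1/(r\sqrt{\log n})$. Pairing the two halves of each stratum,
$$\mathbb Ef(U)\gtrsim d'\sum_{r=2}^k\frac1{nr\sqrt{\log n}}\gtrsim\frac{d'\sqrt{\log n}}n.$$
This proves (i).

In (ii), $\sqrt n\,\mathbb Ef(U)$ is bounded away from zero along a subsequence. For a small $b>0$, choose $\lambda_n\in(0,1/2]$ with $\lambda_n\sqrt n\,\mathbb Ef(U)=b/2$. Let $g(u)=\lambda_nf(u)+\varphi(u^1)/2$. Then $\bar g=0$ and $\sqrt n\,\mathbb Eg(U)=b/2$.

We have $g^\sharp=1/4$ unless $u^j\le k/n$ for some $j\le d'$. This exceptional set has probability at most $d'k/n\to0$, and it contains at most $d'k=o(n)$ of the LHSD points. Thus $\sigma_n^2\to1/4$. Lemma 4, applied given the ranks, yields $\sqrt n\,\hat g_n\xrightarrow{\mathcal L}\mathrm N(0,1/4)$. □

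## 5. Comparison with the Monte Carlo variance

Write $\sigma^2_{\rm MC}=\operatorname{Var}g(U)$. For independent components, (3) gives the residual from additivity of [Stein (1987)], so $\sigma^2_{\rm LHSD}\le\sigma^2_{\rm MC}$. Under dependence, the comparison can go the other way by a factor of order $d$.

**Proposition 14.** *For $C\in\mathcal C_d(K,\alpha)$ and bounded Borel $g$, we have $\sigma^2_{\rm LHSD}\lesssim d\,\sigma^2_{\rm MC}$. For the equicorrelated Gaussian copula with $0<\rho<1$ and all large $d$, there is a function $|g|\le1$, smooth on $(0,1)^d$, with $\sigma^2_{\rm LHSD}\ge c_\rho d$, where $c_\rho>0$.*

**Proof.** Let $\gamma_j(W,U^j)=\mathbb E[g(U)|W,U^j]-\mathbb E[g(U)|W]$, with $L^2$ norm $\beta_j$. Conditional independence gives $\sum_j\beta_j^2\le\sigma^2_{\rm MC}$.

Up to a constant, the $j$-th bracket of (3) equals $\mathbb E[\gamma_j|U^j]-H_j(U^j)$, where $DH_j(u)=\mathbb E[\gamma_j(W,u)Dp_j(u|W)]$. By (1) and the logistic Poincaré inequality, $\operatorname{Var}H_j(U^j)\lesssim\beta_j^2$. Hence
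$$\sigma_{\rm LHSD}\lesssim\sigma_{\rm MC}+\sum_j\beta_j\lesssim\sqrt d\,\sigma_{\rm MC}.$$

For the second claim, work with $X^j=\Phi^{-1}(U^j)$ and their average $\bar X$. Put
$$S=\sum_j(X^j-\bar X)^2\sim(1-\rho)\chi^2_{d-1},\qquad Q=\frac{S-\mathbb ES}{\sqrt d},\qquad g=\sin Q.$$
By symmetry, $\psi_g=g-\sum_jk(X^j)$ up to a constant, where $k'(x)=\mathbb E[\partial_{x^1}g|X^1=x]$. Gaussian integration by parts and symmetry give
$$b_d:=\mathbb E\big[k(X^1)((X^1)^2-1)\big]=\mathbb E[X^1\partial_{x^1}g]=2d^{-3/2}\,\mathbb E[S\cos Q].$$
As $Q\xrightarrow{\mathcal L}\mathrm N(0,2(1-\rho)^2)$, we have $\sqrt d\,b_d\to2(1-\rho)e^{-(1-\rho)^2}>0$.

The component of $\sum_jk(X^j)$ in the second Wiener chaos is $(b_d/2)\sum_j((X^j)^2-1)$. Its variance is at least $b_d^2\rho^2d^2/2$, which has order $d$. Since $|g|\le1$, the claim follows. □

## 6. General offsets and an application in finance

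Suppose that $X$ has copula $C$ and known marginal distributions. Composition with the quantile functions turns any bounded Borel payoff of $X$ into an integrand to which Theorem 5 applies. One example is the indicator of $\sum_jX^j\le x$.

For arbitrary Borel integrands the offsets must be randomised, since otherwise the estimator only sees values on a null set. For monotone integrands this is unnecessary.

**Corollary 15.** *In Theorem 5, suppose in addition that, for each $j$, $g$ is either nondecreasing or nonincreasing in its $j$-th argument. Then both conclusions hold for arbitrary offsets $\eta_i^j\in[0,1]$.*

**Proof.** Let $g^+$ and $g^-$ be the maximum and minimum of $g$ over each closed cell. They are the values at two opposite corners, in directions that do not depend on the cell. Given $W$, shifting $N^j$ by one changes its law in $L^1$ by
$$\frac1n\Big(\bar p_1+\bar p_n+\sum_r|\bar p_{r+1}-\bar p_r|\Big).$$
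By Lemma 3(a), $\mathbb E(g^+-g^-)(U)\lesssim d\ell/n$. Theorem 5(i), applied to $(g^+-g^-)/2$, gives $\mathbb E(g^+-g^-)(R_1)\lesssim dL_n/n$. This bounds the $L^1$ distance between the estimators for any two choices of offsets. □

Consider the first-to-default basket of [Packham and Schmidt (2010), Section 7.1]. It uses an equicorrelated Gaussian copula with $\rho=0.3$, equal recovery rates, and midpoint offsets. The default leg and the premium leg are monotone in the default times and bounded independently of the number of credits. By Corollary 15, the conclusions of Theorem 5(ii) hold for each leg for baskets of $d=o(\sqrt{n/\log n})$ credits. The Asian basket option in the same paper has an unbounded payoff and is not covered.

## Appendix A. Perturbation of product measures

We use the notation of Section 3.1, with $|g|\le1$. We need the little Grothendieck inequality, see e.g. [Alon and Naor (2006)]: if $\Gamma$ is positive semidefinite and $x_1,\dots,x_n$ lie in the unit ball of a Hilbert space, then
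$$\sum_{r,r'}\Gamma_{rr'}\langle x_r,x_{r'}\rangle\le\frac\pi2\max_{f\in\{-1,1\}^n}f^\top\Gamma f.$$

**Lemma 16.** *Let $P^1,\dots,P^d$ be independent random probability measures on $[n]$, with means $\nu^j$, and let $\mu^1,\dots,\mu^d$ be deterministic probability measures. Write $P$, $\nu$, $\mu$ for the products. Put $\Delta_j=G_j(P)-G_j(\mu)$ and*
$$s^j=\sup_{|f|\le1}\mathbb E\langle P^j-\mu^j,f\rangle^2+h^2(\nu^j,\mu^j),\qquad s=\sum_js^j.$$
*Then, with absolute constants,*
$$\mathbb E\Big|G(P)-G(\mu)-\sum_j\langle P^j-\mu^j,G_j(\mu)\rangle\Big|\lesssim s,$$
$$\mathbb E\sum_j\langle P^j,\Delta_j^2\rangle\lesssim ds,\qquad\mathbb E|\tau^2(P)-\tau^2(\mu)|\lesssim\sqrt{ds}.$$

**Proof.** Let $F_j$ be $G_j$ evaluated at the product of $P^1,\dots,P^{j-1},\nu^j,\dots,\nu^d$. Then
$$G(P)-G(\nu)=\sum_j\langle P^j-\nu^j,F_j\rangle$$
is a sum of martingale differences with second moment at most $s$. Also $|G(\nu)-G(\mu)|\le2h(\nu,\mu)\le2\sqrt s$. Thus
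$$\mathbb E(G(P)-G(\mu))^2\lesssim s.\tag{14}$$
The same bound holds with one argument of $g$ fixed, or with some of the $P^l$ replaced by $\nu^l$. Since $\Delta_j$ is independent of $P^j$, the second assertion follows.

Next, $\varphi_j=F_j-G_j(\mu)$ is independent of $P^j$, and $\max_r\mathbb E\varphi_j(r)^2\lesssim s$. Apply the Grothendieck inequality to the covariance matrix of $P^j$ and the vectors $\varphi_j(r)\in L^2$. It gives $\mathbb E\langle P^j-\nu^j,\varphi_j\rangle^2\lesssim s^js$. By orthogonality of martingale differences,
$$\mathbb E\Big(G(P)-G(\nu)-\sum_j\langle P^j-\nu^j,G_j(\mu)\rangle\Big)^2\lesssim s^2.$$

It remains to prove the first assertion with $\nu$ in place of $P$. Put
$$e=\sqrt\nu-\sqrt\mu,\qquad e_j=(\sqrt{\nu^j}-\sqrt{\mu^j})\otimes\bigotimes_{l\ne j}\sqrt{\mu^l}.$$
The relevant signed measure is
$$\nu-\mu-\sum_j(\nu^j-\mu^j)\otimes\bigotimes_{l\ne j}\mu^l=2\sqrt\mu\Big(e-\sum_je_j\Big)+e^2-\sum_je_j^2.$$
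Its $\ell^1$ norm is at most $2|e-\sum_je_j|+2s$, where $|\cdot|$ is the Euclidean norm.

Write $\sqrt{\nu^j}=\theta_j\sqrt{\mu^j}+f_j$ with $f_j\perp\sqrt{\mu^j}$. Then $1-\theta_j\le s^j/2$ and $|f_j|^2=1-\theta_j^2\le s^j$. Expand $e-\sum_je_j$ orthogonally according to the number of factors $f_j$. The parts with no factor, one factor, and at least two factors have squared norms at most
$$\Big(\prod_j\theta_j-1+\sum_j(1-\theta_j)\Big)^2,\qquad\sum_j|f_j|^2\Big(1-\prod_{l\ne j}\theta_l\Big)^2,\qquad\sum_{j<l}|f_j|^2|f_l|^2,$$
respectively. Each is at most $s^2$. This proves the first assertion.

For the last assertion we may assume $ds\le1$. We have
$$\tau^2(\pi)=\operatorname{Var}_\pi g-\sum_j\operatorname{Var}_{\pi^j}G_j(\pi).$$
By (14) for $g$ and $g^2$, the first term changes by $O(\sqrt s)$ in $L^1$ when $\pi=P$ is replaced by $\mu$.

The sum $\sum_j\operatorname{Var}_{P^j}G_j(P)$ is at most one. Replacing each $G_j(P)$ by $G_j(\mu)$ changes it by at most $2y+y^2$, where $y^2=\sum_j\langle P^j,\Delta_j^2\rangle$. Then replacing each $P^j$ by $\mu^j$ costs $O(\sum_j\sqrt{s^j})$ in $L^1$. Both errors are $O(\sqrt{ds})$ in expectation. □
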